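\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\pd}{\partial}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\OO}{\mathcal O}
\newcommand{\TT}{\mathsf T}
\newcommand{\XX}{\mathbf X}
\newcommand{\uu}{\mathbf u}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\allowdisplaybreaks

\title{\textbf{Estimation of the damping parameter of linear parabolic SPDEs in two space dimensions: three fixed sites are necessary and sufficient}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
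\maketitle

\begin{abstract}
We ask at how many fixed sites a linear parabolic stochastic partial differential equation (SPDE) on the unit square must be observed in order to estimate the damping parameter $\alpha$ of its noise, when all coefficients are unknown. We first show that $N$ temporal observations at three suitable sites give the optimal error $N^{-1/2}$ for every $\alpha>0$. One or two sites give a larger error for $1\le\alpha\le3/2$, which we determine exactly, and no consistent estimator for $\alpha>3/2$. We then find the minimax rates of the coefficient parameters and show that the same three sites attain them without knowledge of $\alpha$. Finally, we classify the equivalent laws for an arbitrary finite set of sites.
\begin{center}\textbf{Keywords and phrases}\end{center}
Damping parameter, equivalence of Gaussian measures, high frequency data, minimax rate, realized covariance, spectral zeta function, stochastic partial differential equations.
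\end{abstract}

\section{Introduction}
Let $D=(0,1)^2$. Our object is the solution of the SPDE
\begin{equation}\label{spde}
\dd X_t=\biggl\{\theta_2\biggl(\frac{\pd^2}{\pd y^2}+\frac{\pd^2}{\pd z^2}\biggr)
+\theta_1\frac{\pd}{\pd y}+\eta_1\frac{\pd}{\pd z}+\theta_0\biggr\}X_t\,\dd t+\sigma\,\dd W_t^Q
\end{equation}
on $[0,1]\times D$ that vanishes on $\pd D$. The eigenvalues of $Q$ behave like the power $-\alpha$ of the Dirichlet eigenvalues. The damping parameter $\alpha>0$ and all coefficients are unknown. The solution is recorded at the times $i/N$ at finitely many sites, which stay fixed as $N\to\infty$.

Inference from temporal increments was developed by Bibinger and Trabs \cite{BT} and Chong \cite{Chong} for solutions that are rougher in time than Brownian motion. Hildebrandt and Trabs \cite{HT} showed that, in one dimension with white noise, $\theta_2$ and $\sigma^2$ can be separated only if the spatial grid is refined. Petersson and Schroers \cite{PS} estimated noise covariance kernels on refined grids. For \eqref{spde}, Tonaki, Kaino and Uchida \cite{TKU1,TKU2} treated known $\alpha$, and Bossert \cite{Bossert} estimated $\alpha\in(0,1)$ from temporal increments. Tonaki et al.\ \cite{TKU3} reached $\alpha\in(0,2)$, with error $(mN)^{-1/2}$, by using space-time increments at $m\asymp N$ sites. Their Remark 1 (iii) attributes the wider range to the spatial increments. Their recent paper \cite{TKU4} on the small noise model reaches $\alpha\in(0,3)$, again with $m\asymp N$ sites, and its error bound is no smaller than $N^{\alpha-3}$.

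This raises the question whether spatial refinement is needed at all for $\alpha\ge1$ and, if it is not, how many sites are needed. We show that the answer is three. Table \ref{tab} lists the minimax rates that we prove. In it, $\kappa=\theta_1/\theta_2$ and $\eta=\eta_1/\theta_2$, and $v$ and $\mu$ are the scale and the spectral shift of the noise, see \eqref{noise}. The last three rows are attained at three sites by estimators that do not use $\alpha$, and no finite set of sites improves them.

\begin{table}[h]
\centering\small
\setlength{\tabcolsep}{3pt}\renewcommand{\arraystretch}{1.6}
\caption{Minimax rates. A dash means that no consistent estimator exists.}\label{tab}
\begin{tabular}{l|ccccccc}\hline
value of $\alpha$&$(0,\frac12)$&$\frac12$&$(\frac12,1)$&$1$&$(1,\frac32)$&$\frac32$&$(\frac32,\infty)$\\\hline
$\alpha$ (1 or 2 sites)&$N^{-1/2}$&$N^{-1/2}$&$N^{-1/2}$&$\frac{\log N}{\sqrt N}$&$N^{\alpha-3/2}$&$(\log N)^{-3/2}$&--\\\hline
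$\alpha,\kappa,\eta$ (3 sites)&$N^{-1/2}$&$N^{-1/2}$&$N^{-1/2}$&$N^{-1/2}$&$N^{-1/2}$&$N^{-1/2}$&$N^{-1/2}$\\
$v,\mu$ (3 sites)&--&$(\log N)^{-1/2}$&$N^{1/2-\alpha}$&$\frac{\log N}{\sqrt N}$&$N^{-1/2}$&$N^{-1/2}$&$N^{-1/2}$\\
$\theta_2$ (3 sites)&--&$(\log N)^{-1/2}$&$N^{1/2-\alpha}$&$\frac{(\log N)^2}{\sqrt N}$&$N^{\alpha-3/2}$&$(\log N)^{-1/2}$&--\\\hline
\end{tabular}
\end{table}

The reason is as follows. For $\alpha\ne1$, the realized covariance matrix at sampling frequency $n$ is close to a constant matrix plus $n^{1-\alpha}$ times a diagonal matrix. The exponent becomes hard to see for $\alpha>1$ and invisible for $\alpha>3/2$. The constant matrix, however, is a spectral zeta function evaluated at $\alpha$. We prove that three of its entries determine $(\alpha,v,\mu)$ globally when $\alpha>1$, and that the two sources of information combine without loss at $\alpha=1$, where the zeta function has a pole.

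Several ingredients have precedents. The thresholds $3/2$ and $1/2$ correspond to the Hurst indices $3/4$ and $1/4$ in the theorems of Cheridito \cite{Cheridito} and van Zanten \cite{vZ} on mixed fractional Brownian motion. Our one-site estimator uses the differencing of scales known from that model, see Dozzi et al.\ \cite{DMS} and Chong et al.\ \cite{CDM}. The zeta function is that of Minakshisundaram and Pleijel \cite{MP}, and spectral zeta functions occur in the power variations of Chong and Dalang \cite{CD}. We also use the sign change argument for Chebyshev systems \cite{KS} and adapt a Hilbert--Schmidt estimate of Skorokhod and Yadrenko \cite{SY} to discrete observations.

Section \ref{sec2} fixes the model and the notation. Section \ref{sec3} treats the damping parameter. Section \ref{sec4} treats the coefficient parameters and classifies the equivalent laws. All proofs are in Section \ref{sec5}.

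\section{Preliminaries}\label{sec2}
Let $-A_\theta$ be the operator in braces in \eqref{spde}, where $\theta_2>0$. For $l=(l_1,l_2)\in\mathbb N^2$, put
\[
\nu_l=\pi^2(l_1^2+l_2^2),\qquad \phi_l(y,z)=2\sin(\pi l_1y)\sin(\pi l_2z),\qquad
\gamma=\frac{\kappa^2+\eta^2}{4}-\frac{\theta_0}{\theta_2}.
\]
Then $A_\theta$ has the eigenvalues $\lambda_l=\theta_2(\nu_l+\gamma)$ and the eigenfunctions $e_l=\ee^{-(\kappa y+\eta z)/2}\phi_l$, which are orthonormal in $L^2(D,\ee^{\kappa y+\eta z}\dd y\dd z)$. With independent standard Brownian motions $w_l$, the noise is
\begin{equation}\label{noise}
\sigma W_t^Q=\sqrt v\sum_l(\nu_l+\mu)^{-\alpha/2}e_lw_l(t).
\end{equation}
We assume $\alpha,v>0$ and $\gamma,\mu>-2\pi^2$. This covers both models of \cite{TKU1,TKU3}.
\begin{enumerate}
\item[(a)] \textit{$Q_1$-model.} Here $v=\sigma^2\theta_2^{-\alpha}$ and $\mu=\gamma$. The parameter $\xi=(\alpha,\kappa,\eta,v,\mu,\theta_2)$ is in one-to-one correspondence with $(\alpha,\theta_0,\theta_1,\eta_1,\theta_2,\sigma^2)$.
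\item[(b)] \textit{$Q_2$-model.} Here $v=\sigma^2$, $\mu$ is the free parameter called $\mu_0$ in \cite{TKU3}, and $\gamma$ is a seventh coordinate of $\xi$.
\end{enumerate}
All statements hold for both models unless one is specified. The parameter space $\Xi$ is any compact box of admissible values of $\xi$ with non-empty interior. We use the following version of condition [A1] of \cite{TKU3}.
\begin{description}
\item[{[A]}] $X_0$ is non-random and $\|A_\theta^{(1+\alpha)/2}X_0\|\le C_0$ for a fixed constant $C_0$.
\end{description}

Let $S$ be a set of $k$ distinct sites $x_a=(y_a,z_a)\in D$, and write
\[
\XX_t=(X_t(x_a))_{a\le k},\qquad \bphi_l=(\phi_l(x_a))_{a\le k},\qquad
E=\diag\bigl(\ee^{-(\kappa y_a+\eta z_a)/2}\bigr).
\]
The data are $\XX_{i/N}$, $i=0,\dots,N$. For $0\le j\le J=\lfloor\log_2N\rfloor$ and $n_j=N/2^j$, the realized covariance matrix at frequency $n_j$ is
\[
V_j=\frac{n_j}{\lfloor n_j\rfloor}\sum_{i=1}^{\lfloor n_j\rfloor}
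(\XX_{i/n_j}-\XX_{(i-1)/n_j})(\XX_{i/n_j}-\XX_{(i-1)/n_j})^\TT .
\]

Let $P(t)=\sum_l\ee^{-\nu_lt}\bphi_l\bphi_l^\TT$ be the Dirichlet heat kernel on $S\times S$. Its entries are positive. For $\Re s>1$, define
\begin{equation}\label{zeta}
Z(s,\mu)=\sum_l(\nu_l+\mu)^{-s}\bphi_l\bphi_l^\TT=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}\ee^{-\mu t}P(t)\,\dd t .
\end{equation}
We have $Z(s,\mu)=K(s,\mu)+I/(4\pi(s-1))$, where
\[
K(s,\mu)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}\Bigl(\ee^{-\mu t}P(t)-\frac{\ee^{-t}}{4\pi t}I\Bigr)\dd t .
\]
The last integral converges for $\Re s>0$, and this extends $Z$. Put
\[
\ell_\alpha(x)=\frac1{4\pi}\int_1^xu^{-\alpha}\dd u\quad(x>0),\qquad
\Lambda_\alpha(x)=1+\int_1^xu^{-\alpha}\dd u\quad(x\ge1).
\]
Fix smooth positive functions $c_1,c_2$ on $(0,\infty)$ that satisfy, for $\alpha\le7/4$,
\[
c_1(\alpha)^{\alpha-1}=\frac{\Gamma(2-\alpha)}{\alpha},\qquad
c_2(\alpha)^{\alpha-1}=\frac{\pi(1-\alpha)/2}{\sin(\pi(1-\alpha)/2)}.
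\]
This is possible because both right-hand sides equal $1$ at $\alpha=1$. Finally, let
\begin{equation}\label{M}
M^{(p)}_\xi(\omega)=vE\Bigl\{K(\alpha,\mu)+\ell_\alpha\Bigl(\frac{\omega}{c_p(\alpha)\theta_2}\Bigr)I\Bigr\}E,
\qquad \omega\ge1,\quad p=1,2 .
\end{equation}
The matrix $M^{(1)}_\xi(n_j)$ approximates $V_j$, and $\omega^{-2}M^{(2)}_\xi(\omega)$ approximates the spectral density.

Let $\alpha^*$ be an interior point of the range of $\alpha$ in $\Xi$, and let $\Xi_N=\{\xi\in\Xi:|\alpha-\alpha^*|\le1/\log N\}$. We call $r_N$ a \emph{lower bound} for a function $\psi(\xi)$ at $\alpha^*$ if there is $c>0$ such that, for $X_0=0$, all large $N$ and every estimator $\widehat\psi$,
\[
\sup_{\xi\in\Xi_N}\PP_\xi\bigl(|\widehat\psi-\psi(\xi)|\ge cr_N\bigr)\ge\frac13 .
\]
We call it the \emph{minimax rate} if, in addition, some estimator has error $\OO_\PP(r_N)$ uniformly on $\Xi_N$. Uniform $\OO_\PP$ statements are always uniform in $X_0$ subject to [A] as well.

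\section{Estimation of the damping parameter $\alpha$}\label{sec3}
\subsection{Estimation from three sites}
For $b\in(0,1/2)$, let $S_b$ consist of
\[
x_1=(b,b),\qquad x_2=(1-b,b),\qquad x_3=(b,1-b).
\]
These are three corners of the square on which the statistics of \cite{TKU3} are computed. Let $\widehat\alpha,\widehat\kappa,\widehat\eta$ be the first three coordinates of a measurable minimizer over $\Xi$ of
\[
\sum_{j=0}^2\bigl|V_j-M_\xi^{(1)}(n_j)\bigr|^2,
\]
where $|\cdot|$ is the Frobenius norm.

\begin{thm}\label{th1}
\begin{itemize}
\item[(i)] Let $S=S_b$ and assume [A]. Then, uniformly on $\Xi$,
\[
\sqrt N\,(\widehat\alpha-\alpha,\ \widehat\kappa-\kappa,\ \widehat\eta-\eta)=\OO_\PP(1).
\]
\item[(ii)] For every finite $S$ and every $\alpha^*$, $N^{-1/2}$ is a lower bound for each of $\alpha$, $\kappa$ and $\eta$.
\end{itemize}
\end{thm}

\subsection{Estimation from one or two sites}
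Let $T_j=\sqrt{n_j}\,(V_j-V_{j+1})_{11}$. For an integer $1\le J_0\le J/2$, define
\[
\check\alpha(J_0)=\frac32+\frac1{J_0}\log_2\frac{T_{J_0}+\dots+T_{2J_0-1}}{T_0+\dots+T_{J_0-1}},
\]
with an arbitrary value if the ratio is not positive. This estimator uses one site.

\begin{thm}\label{th2}
Let $S$ consist of one or two arbitrary sites.
\begin{itemize}
\item[(i)] The minimax rate for $\alpha$ at $\alpha^*\le3/2$ is
\[
\begin{cases}
N^{-1/2},&\alpha^*<1,\\
N^{-1/2}\log N,&\alpha^*=1,\\
N^{\alpha^*-3/2},&1<\alpha^*<3/2,\\
(\log N)^{-3/2},&\alpha^*=3/2.
\end{cases}
\]
It is attained by $\check\alpha(1)$ in the first three cases and by $\check\alpha(\lfloor J/2\rfloor)$ in the last.
\item[(ii)] Let $X_0=0$. No estimator of $\alpha$ is consistent at every point of a non-empty open subset of $\{\xi:\alpha>3/2\}$.
\end{itemize}
\end{thm}

\begin{rmk}
\begin{itemize}
\item[(i)] A second site never improves the rate. A well placed third site improves it for every $\alpha\ge1$, and further sites do not.
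\item[(ii)] Theorem \ref{th1} has no upper restriction on $\alpha$. Its error is the inverse square root of the number of observations used, as is the error $(mN)^{-1/2}$ of \cite{TKU3} for $\alpha<2$.
\end{itemize}
\end{rmk}

\section{Estimation of the coefficient parameters}\label{sec4}
\subsection{Minimax rates}
Define
\[
\beta_j(\alpha)=\frac{\sqrt{n_j}}{\Lambda_\alpha(n_j)},\quad
\bar\beta_j(\alpha)=\frac{n_j^{3/2-\alpha}}{\Lambda_\alpha(n_j)^2},\quad
r_N(\alpha)=\Bigl(\sum_{j=0}^J\beta_j(\alpha)^2\Bigr)^{-1/2},\quad
\bar r_N(\alpha)=\Bigl(\sum_{j=0}^J\bar\beta_j(\alpha)^2\Bigr)^{-1/2}.
\]
For fixed $\alpha$, the orders of $r_N$ and $\bar r_N$ are the last two rows of Table \ref{tab}, with a dash read as $1$.

Let $S=S_b$. Let $\widehat E$ be $E$ evaluated at $(\widehat\kappa,\widehat\eta)$, and put
\[
U_j=\widehat E^{-1}V_j\widehat E^{-1},\qquad
\bar U=r_N(\widehat\alpha)^2\sum_{j=0}^J\beta_j(\widehat\alpha)^2U_j .
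\]
Let $(\widetilde v,\widetilde\mu)$ minimize
\[
\{\bar U_{12}-vK_{12}(\widehat\alpha,\mu)\}^2+\{\bar U_{23}-vK_{23}(\widehat\alpha,\mu)\}^2,
\]
and then let $\widetilde\theta_2$ minimize $|\Psi|$, where
\[
\Psi(\theta)=\bar r_N(\widehat\alpha)^2\sum_{j=0}^J\bar\beta_j(\widehat\alpha)^2n_j^{\widehat\alpha-1}
\Bigl\{\frac{(U_j)_{11}}{\widetilde v}-K_{11}(\widehat\alpha,\widetilde\mu)
-\ell_{\widehat\alpha}\Bigl(\frac{n_j}{c_1(\widehat\alpha)\theta}\Bigr)\Bigr\}.
\]
Both minima are taken over the ranges prescribed by $\Xi$.

\begin{thm}\label{th3}
\begin{itemize}
\item[(i)] Let $S=S_b$ and assume [A]. Then, uniformly on $\Xi$,
\[
|\widetilde v-v|+|\widetilde\mu-\mu|=\OO_\PP(r_N(\alpha)),\qquad
\widetilde\theta_2-\theta_2=\OO_\PP(\bar r_N(\alpha)).
\]
The plug-in estimators of $\theta_1$ and $\eta_1$, and in the $Q_1$-model those of $\theta_0$ and $\sigma^2$, also have error $\OO_\PP(\bar r_N(\alpha))$.
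\item[(ii)] For every finite $S$ and every $\alpha^*$, each rate in (i), evaluated at $\alpha^*$, is a lower bound for the parameter concerned. This remains true if $\alpha$ is known.
\end{itemize}
\end{thm}

\begin{rmk}
\begin{itemize}
\item[(i)] With the sites $S_b$, not knowing $\alpha$ costs nothing in the rates, not even a logarithm.
\item[(ii)] For $\alpha>1$, the $\sqrt n$-consistent estimator of $\mu_0$ in \cite[Section 4.2]{TKU3} uses $n$ time points and a number of sites of larger order than $n^2$. By Theorem \ref{th3}, three sites give the same rate.
\end{itemize}
\end{rmk}

\subsection{Equivalence and singularity}
Let $\mathcal P_\xi$ be the law of the continuous process $(\XX_t)_{t\in[0,1]}$ when $X_0=0$. Define
\[
\mathsf A=v\theta_2^{\alpha-1}E^2,\qquad
\mathsf B=\begin{cases}vEZ(\alpha,\mu)E,&\alpha\ne1,\\
vE\{K(1,\mu)-\frac{\log\theta_2}{4\pi}I\}E,&\alpha=1.\end{cases}
\]
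From now on, a prime marks a quantity computed at a second parameter $\xi'$.

\begin{thm}\label{th4}
Let $S$ be any finite set of sites. The laws $\mathcal P_\xi$ and $\mathcal P_{\xi'}$ are equivalent in the following three cases and mutually singular in all others:
\begin{itemize}
\item[(i)] $\alpha=\alpha'<1/2$ and $\mathsf A=\mathsf A'$;
\item[(ii)] $\alpha=\alpha'\in[1/2,3/2]$, $\mathsf A=\mathsf A'$ and $\mathsf B=\mathsf B'$;
\item[(iii)] $\alpha>3/2$, $\alpha'>3/2$ and $\mathsf B=\mathsf B'$.
\end{itemize}
\end{thm}

Limits in probability coincide under equivalent laws. The matrix $\mathsf A$ does not involve $\mu$, and it involves $v$ and $\theta_2$ only through $v\theta_2^{\alpha-1}$. For $\alpha>3/2$, the matrix $\mathsf B$ does not involve $\theta_2$. This explains the dashes in the last two rows of Table \ref{tab}. In the $Q_2$-model, neither matrix involves $\gamma$. Together with Theorems \ref{th1} and \ref{th3}, these facts give the following result.

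\begin{cor}
In the $Q_1$-model, the three sites $S_b$ yield consistent estimators of all of $\alpha,\theta_0,\theta_1,\eta_1,\theta_2,\sigma^2$ if $1/2\le\alpha\le3/2$. For any other value of $\alpha$, even a known one, no finite set of sites does. In the $Q_2$-model the same holds with $\mu_0$ in place of $\theta_0$, and $\theta_0$ can never be estimated consistently from finitely many sites.
\end{cor}

\section{Proofs}\label{sec5}
We use the following conventions.
\begin{enumerate}
\item The constants in $\lesssim$, $\asymp$ and $\OO$ depend only on $\Xi$, $S$, $C_0$ and the functions $c_p$. In Subsections \ref{sub4} and \ref{sub5} they may also depend on the fixed point $\xi$.
\item We write $\Lambda_j=\Lambda_\alpha(n_j)$.
\item Lemma \ref{lem1} is proved with $\gamma$ and $\mu$ free, which includes the case $\gamma=\mu$.
\end{enumerate}
For $x,y\ge1$ we have
\begin{equation}\label{Lam}
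x^{1-\alpha}\le\Lambda_\alpha(x),\quad
\Lambda_\alpha(xy)\le\Lambda_\alpha(x)\Lambda_\alpha(y),\quad
0\le-\pd_\alpha\Lambda_\alpha(x)\le\Lambda_\alpha(x)\min\{\log x,\Lambda_\alpha(x)\}.
\end{equation}
The second inequality follows from the first and the identity $\ell_\alpha(xy)=\ell_\alpha(x)+x^{1-\alpha}\ell_\alpha(y)$. For the last, note that $\int_1^xu^{-\alpha}\log u\,\dd u$ is the integral of $(u_1u_2)^{-\alpha}$ over $\{u_1,u_2\ge1,\ u_1u_2\le x\}$. Since $\#\{l:\nu_l\le u\}\le u$, summation over dyadic blocks gives
\begin{equation}\label{sum}
\sum_l\frac{\nu_l^{-\alpha}(\log\nu_l)^r}{1+\nu_l/\omega}\lesssim(1+\log\omega)^r\Lambda_\alpha(\omega),\qquad\omega\ge1,\quad r=0,1.
\end{equation}

\subsection{Auxiliary results}
Let $F_1(x)=(1-\ee^{-x})/x$, $F_2(x)=1/(1+x^2)$ and
\[
G^{(p)}_\xi(\omega)=vE\sum_l(\nu_l+\mu)^{-\alpha}F_p(\lambda_l/\omega)\,\bphi_l\bphi_l^\TT E .
\]

\begin{lem}\label{lem1}
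For $p=1,2$, the difference $R=G^{(p)}_\xi(\omega)-M^{(p)}_\xi(\omega)$ satisfies
\[
|R|+|\pd_\xi R|\lesssim\omega^{-2/3}\Lambda_\alpha(\omega),\qquad\omega\ge1,\quad\xi\in\Xi.
\]
Moreover, there is $\omega_0$ such that the diagonal entries of $M^{(p)}_\xi(\omega)$ are $\asymp\Lambda_\alpha(\omega)$ for $\omega\ge\omega_0$ and $\xi\in\Xi$.
\end{lem}

\begin{proof}
The factors $v$ and $E$ play no role, and we omit them. Put $\tau=\theta_2/\omega$.

\textbf{Step 1:} We continue $Z$ to $\Re s>-1$. In the sector $|\arg t|\le\pi/4$, the method of images gives $P(t)=I/(4\pi t)+\OO(\ee^{-c/|t|})$ for $|t|\le1$. Hence $\ee^{-\mu t}P(t)=(1-\mu t)I/(4\pi t)+\OO(|t|)$ there. For $|t|\ge1$, the eigenfunction expansion gives $\ee^{-\mu t}P(t)=\OO(\ee^{-c|t|})$. Rotating the ray of integration in \eqref{zeta} by $\varphi=\pm\pi/4$, we obtain
\[
\Gamma(s)Z(s,\mu)=\ee^{\ii\varphi s}\Bigl\{\frac1{4\pi}\Bigl(\frac{\ee^{-\ii\varphi}}{s-1}-\frac\mu s\Bigr)I+H_\varphi(s)\Bigr\},
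\]
where $H_\varphi$ is holomorphic in $\Re s>-1$ and bounded on closed vertical strips. The pole at $0$ is cancelled by that of $\Gamma$. Thus the only pole of $Z$ in $\Re s>-1$ is $s=1$, with residue $I/(4\pi)$. Choosing $\varphi$ with the sign of $\Im s$ and using Stirling's formula, we get $|Z(s,\mu)|\lesssim\ee^{\pi|\Im s|/3}$ on closed strips, away from the pole. The same bound holds for $\pd_sZ$, by Cauchy's estimate, and for $\pd_\mu Z(s,\mu)=-sZ(s+1,\mu)$.

\textbf{Step 2:} Suppose that $\gamma=\mu$. The Mellin transforms of $F_1$ and $F_2$ are
\[
\widetilde F_1(s)=\frac{\Gamma(s)}{1-s},\qquad\widetilde F_2(s)=\frac{\pi}{2\sin(\pi s/2)}.
\]
In $|\Re s|<1$ their only pole is $s=0$, with residue $1$, and they are $\OO(\ee^{-\pi|\Im s|/2})$ for $|\Im s|\ge1$. For $\max\{0,1-\alpha\}<s_0<1$, Mellin inversion gives
\[
G_\xi^{(p)}(\omega)=\frac1{2\pi\ii}\int_{\Re s=s_0}\widetilde F_p(s)\,\tau^{-s}Z(\alpha+s,\mu)\,\dd s .
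\]
If $\alpha\le7/4$, we move the line to $\Re s=-5/6$. For $\alpha\neq1$, the residues at $0$ and $1-\alpha$ add up to
\[
Z(\alpha,\mu)+\frac{(c_p(\alpha)\tau)^{\alpha-1}}{4\pi(1-\alpha)}I=M_\xi^{(p)}(\omega).
\]
So $R$ is the integral over the new line, and by continuity this is also true for $\alpha=1$. If $\alpha\ge7/4$, we move the line to $\Re s=-2/3$ and collect only $Z(\alpha,\mu)$. The term containing $\tau^{\alpha-1}$ and its first derivatives are then $\OO(\omega^{-2/3})$. In both cases the new line is at distance at least $1/12$ from all poles. By Step 1, the integral over it and its first derivatives in $(\alpha,\mu,\theta_2)$ are $\OO(\omega^{-2/3})$.

\textbf{Step 3:} For general $\gamma$, we must add
\[
\sum_l(\nu_l+\mu)^{-\alpha}\bphi_l\bphi_l^\TT\;\tau\int_\mu^\gamma(\pd_xF_p)(\tau(\nu_l+u))\,\dd u .
\]
We have $|\pd_xF_p(x)|+x|\pd_x^2F_p(x)|\lesssim(1+x)^{-1}$. By \eqref{sum}, this term and its first derivatives are $\OO(\omega^{-1}(1+\log\omega)\Lambda_\alpha(\omega))$. This proves the bound on $R$.

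By \eqref{M} and \eqref{Lam}, a diagonal entry of $M_\xi^{(p)}(\omega)$ lies between $c\Lambda_\alpha(\omega)-C$ and $C\Lambda_\alpha(\omega)$. It is also at least $c-C\omega^{-2/3}\Lambda_\alpha(\omega)$, because of the term $l=(1,1)$ of $G^{(p)}_\xi$. A convex combination of the two lower bounds proves the last assertion.
\end{proof}

\begin{lem}\label{lem2}
Assume [A] and define $\varepsilon_j$ by $V_j=M_\xi^{(1)}(n_j)+n_j^{-1/2}\Lambda_j\varepsilon_j$. Then, for all real $u_0,\dots,u_J$,
\[
\EE\Bigl|\sum_ju_j\varepsilon_j\Bigr|^2\lesssim\sum_ju_j^2 .
\]
\end{lem}

\begin{proof}
First let $X_0=0$. Then $\XX_t=\sqrt vE\sum_l(\nu_l+\mu)^{-\alpha/2}\bphi_lo_l(t)$, where the $o_l$ are independent centered Gaussian processes with
\begin{equation}\label{OU}
\cov(o_l(t),o_l(s))=\frac{\ee^{-\lambda_l|t-s|}-\ee^{-\lambda_l(t+s)}}{2\lambda_l}.
\end{equation}
The function $t\mapsto\ee^{-\lambda|t-s-h|}-\ee^{-\lambda|t-s|}$ has total variation $4(1-\ee^{-\lambda h})$ on $\mathbb R$. Hence $t\mapsto\cov(o_l(t),o_l(s+h)-o_l(s))$ has total variation at most $\frac52hF_1(\lambda_lh)$. By \eqref{sum}, every entry of
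\[
t\mapsto\cov(\XX_t,\XX_{s+1/n_j}-\XX_s)
\]
has total variation $\OO(\Lambda_j/n_j)$.

Let $j\le j'$. Consider the matrix of covariances between the increments of level $j$ at one site (rows) and those of level $j'$ at the same or another site (columns). Its absolute row sums are $\OO(\Lambda_j/n_j)$, its absolute column sums are $\OO(\Lambda_{j'}/n_{j'})$, and it has at most $n_{j'}$ columns. The sum of its squared entries is therefore $\OO(\Lambda_j\Lambda_{j'}/n_j)$. By Isserlis' formula, the covariance between an entry of $\varepsilon_j$ and an entry of $\varepsilon_{j'}$ is $\OO(2^{-|j-j'|/2})$. This proves the assertion for $\varepsilon_j-\EE\varepsilon_j$.

Next,
\[
\EE(o_l(t+h)-o_l(t))^2=hF_1(\lambda_lh)-\frac{(1-\ee^{-\lambda_lh})^2\ee^{-2\lambda_lt}}{2\lambda_l},
\qquad
\sum_{i\ge0}(1-\ee^{-\lambda h})^2\ee^{-2\lambda ih}\le1-\ee^{-\lambda h}.
\]
Thus $\EE V_j=G_\xi^{(1)}(n_j)+\OO(\Lambda_j/n_j)$, and Lemma \ref{lem1} gives $|\EE\varepsilon_j|\lesssim n_j^{-1/6}$. Since $\sum_jn_j^{-1/3}\lesssim1$, the Cauchy--Schwarz inequality completes the case $X_0=0$.

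A general initial value adds the deterministic function $\ee^{-tA_\theta}X_0$. By the Cauchy--Schwarz inequality and the last display, the sum of its squared increments of level $j$ at any site is
\[
\lesssim\|A_\theta^{(1+\alpha)/2}X_0\|^2\sum_l\lambda_l^{-1-\alpha}(1-\ee^{-\lambda_l/n_j})\lesssim\Lambda_j/n_j .
\]
The covariance matrix of the random increments at a site has operator norm $\OO(\Lambda_j/n_j)$, by the bound on its row sums. So the cross terms in $V_j$ have $L^2$-norm $\OO(\Lambda_j/n_j)$. The resulting change in $\varepsilon_j$ is $\OO(n_j^{-1/2})$ in $L^2$, which is again square summable.
\end{proof}

For $S=S_b$, let $q_t$ be the Dirichlet heat kernel of $(0,1)$ and put $\rho(t)=q_t(b,1-b)/q_t(b,b)$. By the product structure and symmetry,
\[
P(t)=q_t(b,b)^2\begin{pmatrix}1&\rho&\rho\\ \rho&1&\rho^2\\ \rho&\rho^2&1\end{pmatrix}.
\]
We write $Z_0=Z_{11}$, $Z_1=Z_{12}=K_{12}$ and $Z_2=Z_{23}=K_{23}$, all evaluated at $(\alpha,\mu)$.

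\begin{lem}\label{lem3}
Let $S=S_b$ and $\xi,\xi'\in\Xi$. Then
\begin{equation}\label{inv2}
|v'-v|+|\mu'-\mu|\lesssim|\alpha'-\alpha|+\sum_{r=1}^2|v'Z_r'-vZ_r| .
\end{equation}
If $\alpha,\alpha'\ge1+\delta$ with $\delta>0$, then, with a constant that also depends on $\delta$,
\begin{equation}\label{inv3}
|\alpha'-\alpha|\lesssim\sum_{r=0}^2|v'Z_r'-vZ_r| .
\end{equation}
\end{lem}

\begin{proof}
\textbf{Step 1:} We show that $\rho$ is strictly increasing. Define
\[
\Theta(t,\cos\varphi)=1+2\sum_{n\ge1}\ee^{-\pi^2n^2t}\cos n\varphi .
\]
By Jacobi's triple product, $\Theta(t,u)=\prod_{n\ge1}(1-x^{2n})(1+2x^{2n-1}u+x^{4n-2})$ with $x=\ee^{-\pi^2t}$. For $u\in[-1,1]$, put
\[
h_n=\frac1{u+\cosh((2n-1)\pi^2t)}>0,\qquad s_1=\sum_nh_n,\qquad s_2=\sum_nh_n^2.
\]
Then $\pd_u\Theta=s_1\Theta>0$ and $\pd_u\log\pd_u\Theta=s_1-s_2/s_1$. The derivative of the last expression with respect to $h_n$ is
\[
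(1-h_n/s_1)^2+(s_2-h_n^2)/s_1^2>0,
\]
and each $h_n$ decreases strictly in $t$. Hence, for $t<t'$, the ratio $\pd_u\Theta(t',u)/\pd_u\Theta(t,u)$ decreases strictly in $u$.

We have $2q_t(y,y')=\Theta(t,\cos\pi(y-y'))-\Theta(t,\cos\pi(y+y'))$. With $u_0=\cos2\pi b$, this gives
\[
2q_t(b,b)=\int_{u_0}^1\pd_u\Theta\,\dd u,\qquad 2q_t(b,1-b)=\int_{-1}^{-u_0}\pd_u\Theta\,\dd u .
\]
Average the above ratio with respect to $\pd_u\Theta(t,u)\dd u$. Its mean over $[-1,-u_0]$ exceeds its mean over $[-1,1]$, which exceeds its mean over $[u_0,1]$. This says that $\rho(t')>\rho(t)$.

\textbf{Step 2:} For $r=1,2$, and also for $r=0$ if $\alpha>1$,
\[
vZ_r=\int_0^\infty\ee^{\chi(t)}q_t(b,b)^2\rho(t)^r\dd t,\qquad
\chi(t)=\log\frac v{\Gamma(\alpha)}+(\alpha-1)\log t-\mu t .
\]
Let $h(t)$ be either the difference of $\ee^{\chi(t)}$ at two distinct values of $(\alpha,v,\mu)$, or its derivative in a non-zero direction. Then $h$ has the sign of a non-trivial linear combination of $1$, $\log t$ and $t$. So it changes sign at most twice, and at most once if $\alpha$ is not varied. If $t_i$ are the points of sign change, then $h(t)\prod_i(\rho(t)-\rho(t_i))$ has constant sign by Step 1. Therefore the integrals $\int h\,q_t(b,b)^2\rho^r\dd t$ cannot vanish for all $r\in\{0,1,2\}$. If $\alpha$ is not varied, they cannot vanish for both $r\in\{1,2\}$.

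It follows that the maps sending $(\alpha,v,\mu)$ to $(\alpha,vZ_1,vZ_2)$ for $\alpha>0$, and to $(vZ_0,vZ_1,vZ_2)$ for $\alpha>1$, are injective and have invertible differentials. Their inverses are thus Lipschitz on the images of compact sets.
\end{proof}

\subsection{Proofs of the upper bounds in Section \ref{sec3}}
\textit{Proof of Theorem \ref{th1} (i).}
Write $\Lambda=\Lambda_\alpha(N)$. By Lemma \ref{lem2}, the minimizer $\xi'$ of the contrast satisfies
\begin{equation}\label{close}
\max_{j\le2}\bigl|M_{\xi'}^{(1)}(n_j)-M_\xi^{(1)}(n_j)\bigr|\le\epsilon\Lambda
\end{equation}
with $\epsilon=\OO_\PP(N^{-1/2})$, uniformly on $\Xi$. It suffices to prove a deterministic statement: if $N$ is large, $\epsilon$ is small and $\xi,\xi'\in\Xi$ satisfy \eqref{close}, then $|\alpha'-\alpha|+|\kappa'-\kappa|+|\eta'-\eta|\lesssim\epsilon$.

\textbf{Step 1:} The diagonal entries of $M^{(1)}_\xi(N)$ are $\asymp\Lambda$ by Lemma \ref{lem1}. Hence \eqref{close} forces $\Lambda'\asymp\Lambda$. The ratios of the second and third diagonal entries to the first are $\ee^{-(1-2b)\kappa}$ and $\ee^{-(1-2b)\eta}$. Thus $|\kappa'-\kappa|+|\eta'-\eta|\lesssim\epsilon$. Put $\vartheta=c_1(\alpha)\theta_2$ and $d_j=v\{K_{11}+\ell_\alpha(n_j/\vartheta)\}$. Removing $E$ and $E'$ from \eqref{close}, we get
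\begin{equation}\label{close2}
\max_{j\le2}|d_j'-d_j|+\max_{r=1,2}|v'Z_r'-vZ_r|\lesssim\epsilon\Lambda .
\end{equation}

\textbf{Step 2:} Let $H=v(N/\vartheta)^{1-\alpha}/(4\pi)$. For every $\alpha>0$,
\begin{gather}
d_0-d_1=H\int_{1/2}^1u^{-\alpha}\dd u,\qquad d_1-d_2=2^{\alpha-1}(d_0-d_1),\label{id1}\\
(\alpha-1)d_0+H=v\Bigl\{(\alpha-1)K_{11}(\alpha,\mu)+\frac1{4\pi}\Bigr\}.\label{id2}
\end{gather}
By \eqref{close2} and the second identity in \eqref{id1}, $|2^{\alpha'-1}-2^{\alpha-1}|(d_0-d_1)\lesssim\epsilon\Lambda$. That is, $H|\alpha'-\alpha|\lesssim\epsilon\Lambda$. The first identity then gives $|H'-H|\lesssim\epsilon\Lambda$.

The right-hand side of \eqref{id2} is Lipschitz in $(\alpha,v,\mu)$. Subtract \eqref{id2} from its primed version and use \eqref{inv2}, \eqref{close2} and $d_0\asymp\Lambda$. We obtain
\[
\Lambda|\alpha'-\alpha|\le C(\epsilon\Lambda+|\alpha'-\alpha|).
\]
If $\Lambda\ge2C$, the proof is complete.

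\textbf{Step 3:} Otherwise $\Lambda,\Lambda'\le C_1$ for a constant $C_1$. Put $\delta=1/C_1$. The function $\Lambda_\alpha(N)$ decreases in $\alpha$, and $\Lambda_{1+\delta}(N)\to1+C_1$. So $\alpha,\alpha'\ge1+\delta$ for large $N$. In this range,
\[
d_j=vZ_0-\frac{H}{\alpha-1}\zeta^j,\qquad\zeta=2^{\alpha-1}.
\]
The linear form $d_2-(\zeta+\zeta')d_1+\zeta\zeta'd_0$ annihilates both geometric sequences $\zeta^j$ and $\zeta'^j$. Applying it to $d_j'-d_j$, we get
\[
(\zeta-1)(\zeta'-1)\,|v'Z_0'-vZ_0|\lesssim\epsilon .
\]
Now \eqref{inv3} and \eqref{close2} give $|\alpha'-\alpha|\lesssim\epsilon$. \qed

\medskip
\textit{Proof of the upper bounds in Theorem \ref{th2} (i).}
By \eqref{M} and Lemma \ref{lem2},
\[
T_j=C_\xi n_j^{3/2-\alpha}+\Lambda_j(\varepsilon_j)_{11}-\sqrt2\Lambda_{j+1}(\varepsilon_{j+1})_{11},
\]
where $C_\xi\asymp1$ does not depend on $j$. Without the error terms, $\check\alpha(J_0)$ would equal $\alpha$.

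If $\alpha^*<3/2$, the relative errors of $T_0$ and $T_1$ are $\OO_\PP(\Lambda_{\alpha^*}(N)N^{\alpha^*-3/2})$ uniformly on $\Xi_N$. This is the asserted rate. If $\alpha^*=3/2$, then $n_j^{3/2-\alpha}\asymp1$ and $\Lambda_j\asymp1$ on $\Xi_N$. By Lemma \ref{lem2}, each of the two sums in $\check\alpha(J_0)$ has relative error $\OO_\PP(J_0^{-1/2})$. For $J_0=\lfloor J/2\rfloor$, the error of $\check\alpha(J_0)$ is therefore $\OO_\PP(J^{-3/2})$. \qed

\subsection{Proof of Theorem \ref{th3} (i)}
Quantities without an argument are evaluated at the true $\alpha$. By \eqref{Lam}, $\bar\beta_j\le\beta_j\le\sqrt{n_j}$, so $\bar r_N\ge r_N\gtrsim N^{-1/2}$. By \eqref{Lam} and Theorem \ref{th1} (i), replacing $\alpha$ by $\widehat\alpha$ multiplies each weight by $1+\OO_\PP(N^{-1/2}\log N)$. Here and below, the $\OO_\PP$ terms are uniform in $j$. Moreover,
\[
U_j=v\Bigl\{K+\ell_\alpha\Bigl(\frac{n_j}{c_1\theta_2}\Bigr)I\Bigr\}+\frac{\widetilde\varepsilon_j}{\beta_j},\qquad
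\widetilde\varepsilon_j=\widehat E^{-1}\varepsilon_j\widehat E^{-1}+2^{-j/2}\OO_\PP(1).
\]
Let $u_j$ be deterministic with $\sum_ju_j^2\le1$. Lemma \ref{lem2} also gives $\EE\sum_j|u_j\varepsilon_j|\lesssim\sqrt{J+1}$, and so
\begin{equation}\label{rw}
\sum_ju_j\bigl\{1+\OO_\PP(N^{-1/2}\log N)\bigr\}\widetilde\varepsilon_j=\OO_\PP(1).
\end{equation}

With $u_j=r_N\beta_j$, \eqref{rw} shows that $\bar U_{12}-vZ_1$ and $\bar U_{23}-vZ_2$ are $\OO_\PP(r_N)$. The contrast for $(v,\mu)$ is thus $\OO_\PP(r_N^2)$ at the true value, and hence at the minimizer. By \eqref{inv2}, $|\widetilde v-v|+|\widetilde\mu-\mu|=\OO_\PP(r_N)$.

The weights in $\Psi$ are normalized so that
\[
\pd_\theta\Psi(\theta)=\frac{(c_1(\widehat\alpha)\theta)^{\widehat\alpha-1}}{4\pi\theta}\asymp1.
\]
Hence $|\widetilde\theta_2-\theta_2|\lesssim|\Psi(\theta_2)|$. By \eqref{Lam}, the derivative of $\ell_\alpha(n_j/(c_1(\alpha)\theta_2))$ in $\alpha$ is $\OO(\Lambda_j^2)$ within distance $1/\log N$ of the true $\alpha$. The term in braces in $\Psi(\theta_2)$ is therefore
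\[
\frac{(\widetilde\varepsilon_j)_{11}}{\widetilde v\beta_j}+\OO_\PP(r_N\Lambda_j)+\OO_\PP(N^{-1/2}\Lambda_j^2).
\]
Its weight at the true $\alpha$ is $\bar r_N^2\bar\beta_j\sqrt{n_j}/\Lambda_j^2$. The first term contributes $\OO_\PP(\bar r_N)$, by \eqref{rw} with $u_j=\bar r_N\bar\beta_j/\Lambda_j$. So do the other two, since the Cauchy--Schwarz inequality gives
\[
\bar r_N^2r_N\sum_j\bar\beta_j\beta_j\le\bar r_N,\qquad
\bar r_N^2\sum_j\bar\beta_j2^{-j/2}\le\sqrt2\,\bar r_N .
\]
Finally, $\theta_1=\kappa\theta_2$ and $\eta_1=\eta\theta_2$ are Lipschitz functions of $(\alpha,\kappa,\eta,v,\mu,\theta_2)$. In the $Q_1$-model, so are $\theta_0=\theta_2((\kappa^2+\eta^2)/4-\mu)$ and $\sigma^2=v\theta_2^\alpha$. \qed

\subsection{Proof of Theorem \ref{th4}}\label{sub4}
From now on $X_0=0$, $\xi\in\Xi$ is fixed, and $\xi'\in\Xi$ satisfies $\alpha'\ge\alpha$. Put
\begin{gather*}
g(\omega)=\frac{\Lambda_\alpha(|\omega|\vee1)}{(|\omega|\vee1)^2},\qquad
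\mathcal D_p(\omega)=\frac{|M_{\xi'}^{(p)}(\omega)-M_\xi^{(p)}(\omega)|}{\Lambda_\alpha(\omega)},\\
\mathcal I_N=\int_1^\infty\mathcal D_2(\omega)^2g(\omega/N)\,\dd\omega .
\end{gather*}
By \eqref{Lam}, $g$ is non-increasing in $|\omega|$, and $g(xy)\le g(x)g(y)$ for $x,y\ge1$. Also $g(\omega)\le(1+|\omega-\omega_1|)^2g(\omega_1)$ for all $\omega,\omega_1$. Let $\Sigma$ be the covariance matrix of $(\XX_{i/N})_{1\le i\le N}$.

\begin{lem}\label{lem4}
Uniformly in $N$ and $\xi'$,
\[
\mathcal H_N^2:=\bigl|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\bigr|^2\lesssim|\xi'-\xi|^2+\mathcal I_N .
\]
\end{lem}

\begin{proof}
Let $f(\omega)=\omega^{-2}G_\xi^{(2)}(\omega)$, extended continuously to $\omega=0$. By \eqref{OU},
\[
\cov(\XX_t,\XX_s)=\frac1\pi\int_{\mathbb R}\sin(\omega t)\sin(\omega s)f(\omega)\,\dd\omega .
\]
The vectors $\bphi_l$ span $\mathbb R^k$, because $4\pi tP(t)\to I$ as $t\downarrow0$. So $f(\omega)$ is positive definite, and so is $Z(\alpha,\mu)$ for $\alpha>1$. By Lemma \ref{lem1}, $f/g$ has a positive definite limit at infinity. Hence $f\asymp gI$ on $\mathbb R$.

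Associate with the linear statistic $\sum_{i=1}^N\mathbf b_i^\TT\XX_{i/N}$ the function $\uu(\omega)=\sum_i\mathbf b_i\sin(\omega i/N)$. Its variance is
\[
\|\uu\|^2=\frac1\pi\int\uu^\TT f\uu\asymp\int|\uu|^2g.
\]
We have $\uu=\uu*\chi$ for a fixed Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$. The Cauchy--Schwarz inequality and the last property of $g$ give $g(\omega)|\uu(\omega)|^2\lesssim\|\uu\|^2$. For an orthonormal basis $(\uu_i)$ of these functions, this means that $\sum_i|\uu_i(\omega)|^2\lesssim1/g(\omega)$. The left-hand side has period $2\pi N$, so it is also $\lesssim1/g(\pi N)\lesssim1/g(N)$. Thus
\[
g(\omega)\sum_i|\uu_i(\omega)|^2\lesssim\min\{1,g(\omega)/g(N)\}\le g(\omega/N).
\]
By the Cauchy--Schwarz inequality again,
\[
\mathcal H_N^2=\sum_i\sup_{\|\uu\|\le1}\Bigl(\frac1\pi\int\uu_i^\TT(f'-f)\uu\Bigr)^2
\lesssim\sum_i\int\frac{|f'-f|^2}{g}|\uu_i|^2
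\lesssim\int\frac{|f'-f|^2}{g^2}(\omega)\,g(\omega/N)\,\dd\omega .
\]
For $|\omega|\le1$ we have $|f'-f|\lesssim|\xi'-\xi|$. For $\omega\ge1$, Lemma \ref{lem1} along the segment from $\xi$ to $\xi'$ gives $|f'-f|/g\le\mathcal D_2+C|\xi'-\xi|\omega^{-2/3}$. Since $\omega^{-4/3}$ is integrable on $[1,\infty)$, the lemma follows.
\end{proof}

\textit{Proof of Theorem \ref{th4}.}
We may assume $\alpha\le\alpha'$ and choose $\Xi$ to contain both points. By \eqref{M},
\[
M^{(p)}_\xi(\omega)=\mathsf B+h_\alpha(\omega)\mathsf A,\qquad
4\pi h_\alpha(\omega)=\begin{cases}(\omega/c_p(\alpha))^{1-\alpha}/(1-\alpha),&\alpha\ne1,\\ \log(\omega/c_p(1)),&\alpha=1.\end{cases}
\]

In the cases (i), (ii) and (iii), $\mathcal D_2$ is $\OO(\omega^{\alpha-1})$, zero and $\OO(\omega^{1-\alpha})$, respectively. It is square integrable in each case, so $\sup_N\mathcal H_N<\infty$. Also $f'\asymp f$, so the eigenvalues $1+\zeta_i$ of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ are bounded away from $0$ and $\infty$. The two Kullback--Leibler divergences between the laws of the data add up to $\frac12\sum_i\zeta_i^2/(1+\zeta_i)\lesssim\mathcal H_N^2$. Along $N=2^n$, both likelihood ratio martingales are therefore uniformly integrable. The dyadic times generate the $\sigma$-field of the path, and the laws are equivalent.

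Suppose that none of (i)--(iii) holds. If $\alpha\le3/2$ and $(\alpha',\mathsf A')\ne(\alpha,\mathsf A)$, a comparison of orders of growth gives $|M^{(1)}_{\xi'}-M^{(1)}_\xi|\gtrsim|h_\alpha|$ for large $\omega$. In the remaining cases $\alpha\ge1/2$ and $M^{(1)}_{\xi'}-M^{(1)}_\xi\to\mathsf B'-\mathsf B\ne0$. Either way, $\liminf_{\omega\to\infty}\sqrt\omega\,\mathcal D_1(\omega)>0$. Let $N=2^J$ and
\[
u_j=\beta_j(\alpha)\bigl(M^{(1)}_{\xi'}(n_j)-M^{(1)}_\xi(n_j)\bigr)_{aa'}.
\]
For a suitable entry $(a,a')$ we have $\sum_ju_j^2\to\infty$. By Lemma \ref{lem2} and $\Lambda_{\alpha'}\le\Lambda_\alpha$, the statistic
\[
\Bigl(\sum_ju_j^2\Bigr)^{-1}\sum_ju_j\beta_j(\alpha)\bigl(V_j-M_\xi^{(1)}(n_j)\bigr)_{aa'}
\]
tends in probability to $0$ under $\xi$ and to $1$ under $\xi'$. The laws are singular. \qed

\subsection{Proofs of the lower bounds}\label{sub5}
Fix an interior point $\xi$ of $\Xi$ with $\alpha=\alpha^*$ and $\theta_0\theta_1\eta_1\ne0$. For a small constant $c>0$, we construct alternatives $\xi'\in\Xi_N$ such that, for large $N$,
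\begin{equation}\label{goal}
|\xi'-\xi|^2+\mathcal I_N\lesssim c^2 .
\end{equation}
Then $\mathcal H_N\le1/2$ by Lemma \ref{lem4}. The Kullback--Leibler divergence $\frac12\sum_i(\zeta_i-\log(1+\zeta_i))$ is at most $\mathcal H_N^2/2$, so the total variation distance is at most $1/4$ by Pinsker's inequality. Any estimator of $\psi$ thus errs by at least $|\psi(\xi')-\psi(\xi)|/2$ with probability at least $3/8$ at one of the two points.

We use $\vartheta=c_2(\alpha)\theta_2$ as a coordinate in place of $\theta_2$. Coordinates that are not mentioned are left unchanged. In every case below, $|\xi'-\xi|$ is either $\OO(c)$ or tends to $0$, so only $\mathcal I_N$ needs attention. Put $\mathcal L=1+|\log(\omega/N)|$. We have $1/\Lambda_1(\omega)\le\mathcal L/\log N$, and $g$ is integrable against every power of $1+|\log x|$ on $(0,\infty)$. Hence
\begin{align}
\mathcal D_2\lesssim cN^{-1/2}\mathcal L^3\quad&\Longrightarrow\quad\mathcal I_N\lesssim c^2,\label{I1}\\
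\mathcal D_2\lesssim h\ \text{ with $h$ non-increasing}\quad&\Longrightarrow\quad\mathcal I_N\lesssim\int_1^Nh^2 .\label{I2}
\end{align}

\textit{Proof of Theorem \ref{th1} (ii).}
Let $\delta=cN^{-1/2}$. Adding $\delta$ to $\kappa$ or to $\eta$ gives $\mathcal D_2\lesssim\delta$. So does adding $\delta$ to $\alpha$ when $\alpha>1$.

If $\alpha<1$, take $\alpha'=\alpha+\delta$ and $v'=vN^\delta$. With $x=\omega/\vartheta$,
\[
|N^\delta\ell_{\alpha'}(x)-\ell_\alpha(x)|\lesssim\delta\Bigl|\int_1^xu^{-\alpha}|\log(N/u)|\,\dd u\Bigr|\lesssim\delta\Lambda_\alpha(\omega)\mathcal L .
\]
If $\alpha=1$, take $\alpha'=1+\delta$ and $v'=vN^{\delta/2}$. With $y=\frac\delta2\log x$,
\[
\frac{N^{\delta/2}\ell_{1+\delta}(x)}{\ell_1(x)}=\Bigl(\frac Nx\Bigr)^{\delta/2}\frac{\sinh y}y .
\]
This ratio is bounded, and its logarithm is $\OO(\delta\mathcal L+y^2)=\OO(\delta\mathcal L^2)$. In both cases $|v'K'-vK|\lesssim\delta\log N\le\delta\Lambda_\alpha(\omega)\mathcal L$. Thus $\mathcal D_2\lesssim\delta\mathcal L^2$, and \eqref{I1} gives \eqref{goal}. \qed

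\medskip
\textit{Proof of Theorem \ref{th3} (ii).}
Here $\alpha'=\alpha$ throughout. For $\mu'=\mu+cr_N$ we have $\mathcal D_2\lesssim cr_N/\Lambda_\alpha$. Since $\int_1^N\Lambda_\alpha^{-2}\asymp r_N^{-2}$, \eqref{I2} gives \eqref{goal}. For $v$ and $\theta_2$ there are three cases.
\begin{itemize}
\item Let $\alpha<1$, so that $r_N\asymp\bar r_N$. Take $\vartheta'=\vartheta\ee^{cr_N}$ and $v'=v\ee^{(1-\alpha)cr_N}$. Then $\mathsf A'=\mathsf A$, and again $\mathcal D_2\lesssim cr_N/\Lambda_\alpha$.
\item Let $\alpha>1$. The alternative $v'=v+cN^{-1/2}$ is covered by \eqref{I1}. The separate alternative $\vartheta'=\vartheta+c\bar r_N$ gives $\mathcal D_2\lesssim c\bar r_N\omega^{1-\alpha}$, and $\int_1^N\omega^{2-2\alpha}\dd\omega\asymp\bar r_N^{-2}$.
\item Let $\alpha=1$ and $\delta=cN^{-1/2}\log N$. Take $v'=v(1+\delta)$ and define $\vartheta'$ by $v'\log(N/\vartheta')=v\log(N/\vartheta)$. Then $\theta_2'-\theta_2\asymp\delta\log N$ and
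\[
M_{\xi'}^{(2)}(\omega)-M^{(2)}_\xi(\omega)=\delta vE\Bigl\{K+\frac{\log(\omega/N)}{4\pi}I\Bigr\}E .
\]
Hence $\mathcal D_2\lesssim\delta\mathcal L^2/\log N$, and \eqref{I1} applies.
\end{itemize}
In the alternatives for $\theta_2$, the values of $\kappa,\eta,\mu$ are unchanged, $\theta_2'>\theta_2$ and $v'\ge v$. So $\theta_1$ and $\eta_1$, and in the $Q_1$-model $\theta_0$ and $\sigma^2$, change by at least a constant times $\theta_2'-\theta_2$. \qed

\medskip
\textit{Proof of the lower bounds in Theorem \ref{th2} (i) and of Theorem \ref{th2} (ii).}
We may assume that there are two sites. The case $\alpha<1$ is contained in Theorem \ref{th1} (ii). Let $\alpha'=\alpha+\delta$ and $v_a=v\ee^{-\kappa y_a-\eta z_a}$. Since $x_1\ne x_2$, the linear map from $(\log v,\kappa,\eta)$ to $(\log v_1,\log v_2)$ is onto. We can therefore vary $v_1$ and $v_2$ freely.

\textbf{Step 1:} Let $\alpha>1$. The correlation $\varrho=Z_{12}/\sqrt{Z_{11}Z_{22}}$ is analytic in $\mu$ and smaller than $1$. It tends to $1$ as $\mu\downarrow-2\pi^2$, because the term $l=(1,1)$ dominates. Hence the zeros of $\pd_\mu\varrho$ in $\mu$ are isolated, and we may choose $\xi$ with $\pd_\mu\varrho\ne0$. For small $\delta$, the implicit function theorem gives $\mu'=\mu+\OO(\delta)$ with $\varrho'=\varrho$. Taking $v_a'=v_aZ_{aa}/Z'_{aa}$, we obtain $\mathsf B'=\mathsf B$.

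If $\alpha>3/2$, the two laws are equivalent by Theorem \ref{th4}. Such a pair exists in every non-empty open subset of $\{\alpha>3/2\}$, which proves (ii).

If $\alpha=3/2$, then $\mathcal D_2\lesssim\delta\omega^{-1/2}(1+\log\omega)$ and $\mathcal I_N\lesssim\delta^2(\log N)^3$. We take $\delta=c(\log N)^{-3/2}$.

If $1<\alpha<3/2$, take $\delta=cN^{\alpha-3/2}$ and define $\vartheta'$ by $(N/\vartheta')^{1-\alpha'}=(N/\vartheta)^{1-\alpha}$. Then $\vartheta'-\vartheta=\OO(\delta\log N)$ and
\[
M_{\xi'}^{(2)}(\omega)-M^{(2)}_\xi(\omega)=\frac{(\omega/\vartheta)^{1-\alpha}}{4\pi}\,
\diag\Bigl(\frac{v_a}{\alpha-1}-\frac{v_a'(N/\omega)^\delta}{\alpha'-1}\Bigr).
\]
Thus $\mathcal D_2\lesssim\delta\omega^{1-\alpha}\mathcal L$. Substituting $\omega=Nx$ and using $2-2\alpha>-1$, we get $\mathcal I_N\lesssim\delta^2N^{3-2\alpha}=c^2$.

\textbf{Step 2:} Let $\alpha=1$, $\delta=cN^{-1/2}\log N$ and $L=\log(N/\vartheta)$. Since $P_{12}>0$, we have $\pd_\mu K_{12}<0$. Put $\zeta=-K_{12}/\pd_\mu K_{12}$ and take
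\[
\mu'=\mu+\delta\zeta L,\qquad L'=L-\frac{\delta L^2}2,\qquad
\log\frac{v_a'}{v_a}=\delta\bigl\{L-4\pi(K_{aa}+\zeta\pd_\mu K_{aa})\bigr\}.
\]
Expand $M_{\xi'}^{(2)}(N)$ around $\xi$ in the variables $(\alpha,\mu,L,\log v_1,\log v_2)$. The second order remainder is $\OO(\delta^2L^7)=o(\delta)$. The first order change of the off-diagonal entry, divided by $\delta\sqrt{v_1v_2}$, is
\[
LK_{12}+\zeta L\,\pd_\mu K_{12}+\OO(1)=\OO(1).
\]
That of the $a$-th diagonal entry, divided by $\delta v_a$, is
\[
\bigl\{L-4\pi(K_{aa}+\zeta\pd_\mu K_{aa})\bigr\}\Bigl(K_{aa}+\frac L{4\pi}\Bigr)
+\zeta L\,\pd_\mu K_{aa}+\pd_\alpha K_{aa}-\frac{L^2}{8\pi}-\frac{L^2}{8\pi}=\OO(1).
\]
Hence $M_{\xi'}^{(2)}(N)-M_\xi^{(2)}(N)=\OO(\delta)$. Furthermore,
\[
M_{\xi'}^{(2)}(\omega)-M_{\xi'}^{(2)}(N)=\ell_{1+\delta}(\omega/N)\,\diag\bigl(v_a'\ee^{-\delta L'}\bigr),
\]
where $v_a'\ee^{-\delta L'}=v_a+\OO(\delta)$ and $\ell_{1+\delta}(\omega/N)=\ell_1(\omega/N)+\OO(\delta\mathcal L^2)$. It follows that
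\[
\mathcal D_2\lesssim\delta\mathcal L^2/\Lambda_1(\omega)\le cN^{-1/2}\mathcal L^3,
\]
and \eqref{I1} gives \eqref{goal}. \qed

\end{document}
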